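# The Minimax Rate of Causal State Learning Under Partial Observability and Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent in a perturbed partially observable Markov decision process (P²OMDP) must infer the value of its situation from incomplete, noisy data. For $b$-Hölder dynamics with $w_s$ state and $w_a$ action coordinates, Li et al. bound the value error of learned causal states by an aggregation radius plus terms that include $n^{-b/(2b+2w_s+w_a)}$. We show that, under Gaussian perturbation of fixed variance, the minimax error from $n$ transitions is

$$n^{-b/(2b+w_a)}\exp\Big(\Theta\Big(\frac{\log n\,\log\log\log n}{\log\log n}\Big)\Big).$$

The state dimension disappears from the exponent. The upper bound uses uniformly random actions and holds simultaneously for all history-dependent policies and for histories of any length. It needs no observability, no smoothness in the state, and no coverage coefficient. The lower bound holds even with adaptive exploration and a sensor that measures every state coordinate. In particular, the subpolynomial factor cannot be replaced by a power of $\log n$.

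## I. Introduction

A *causal state* summarizes past observations and actions without losing information about future outcomes [2]. In a P²OMDP, the sensor may omit parts of the state, and both observations and rewards carry noise. A basic question is how accurately values can be computed from a causal state learned from such data.

Li et al. [1] address this question with CaDiff, which combines a diffusion model with a bisimulation metric. Their main result [1, Theorem 4] has the form

$$\mathbb E\big|V^\pi(\mathbf s_{\rm c})-V^\pi(\hat F(\mathbf o))\big|\le 2\hat\epsilon+\tilde O\big(n^{-\frac{2p_R}{2p_R+w_s+1}}\big)+\mathcal T\,\tilde O\big(n^{-\frac{b}{2b+2w_s+w_a}}\big).\tag{1}$$

Here $\mathbf s_{\rm c}$ and $\hat F(\mathbf o)$ are the true and learned causal states, $\hat\epsilon$ is an aggregation radius, $p_R$ is a parameter of the recurrent encoder, and $\mathcal T$ measures distribution shift. The last exponent is the cost of estimating a transition density in $2w_s+w_a$ variables. We show that the value of a causal state can be learned without paying this cost.

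### A. Contribution

**Algorithm design:** We fit a latent model to moments of short, noisy episodes and use its Bayes filter as the encoder. The noiseless transition kernel need not be identifiable.

**Theoretical guarantee:** Theorem 4 replaces the right side of (1) by $n^{-b/(2b+w_a)+o(1)}$, with an explicit $o(1)$. For $b=2$, $w_s=15$ and $w_a=3$, the exponent rises from $2/37$ to $2/7$. The main step shows that agreement on short histories extends to long histories and all policies with only a subpolynomial loss.

**Optimality:** Theorem 5 matches both the power of $n$ and the order of the exponent in the subpolynomial factor. The same rate is minimax for estimating the optimal value and for learning a policy.

These results concern statistical accuracy. Our estimator is not the CaDiff network, and we do not claim that it is computationally efficient.

### B. Related Work

*1) Learning under partial observability:* Many sample complexity bounds assume that observations reveal the latent state in a quantitative sense [3]. Others truncate the history by filter stability [4], or impose coverage on the belief space [5]. Truncation typically leaves a forgetting parameter in the exponent. Jordan and Kamgarpour [6] obtain sample complexity $\epsilon^{-2-\eta}$ for tabular models with positive transitions, where $\eta$ depends on the forgetting rate. Hu and Wager [7] show that a polynomial loss is unavoidable in off-policy evaluation under mixing and overlap alone. Han, Jiang and Wu [8] predict uncontrolled finite-state hidden Markov models without identifying them. Our setting has continuous actions and an arbitrary latent space, and our exponent does not depend on the forgetting rate.

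*2) RL with diffusion models:* The last rate in (1) comes from Fu et al. [9]. For exactly observed variables on compact domains, Tang, Lin and Yang [10] give the better Wasserstein exponent

$$\min\Big\{\frac b{2b+w_s+w_a},\ \frac{b+1}{2b+2w_s+w_a}\Big\}.$$

For optimal action values in fully observed MDPs, Chen et al. [11] prove a diffusion-based upper bound with exponent $b/(2b+2w_s+w_a)$ and a lower bound with exponent $b/(2b+w_s+w_a)$. Maran et al. [12] obtain optimal rates for smooth MDPs with a generative model. All of these exponents involve $w_s$. The lower bound of [11] does not conflict with our result, because it concerns values at exactly observed states. Our exponent is that of noisy optimization of a Hölder function of the action alone [13].

*3) Tools:* We use Hermite expansions of Gaussian mixtures (cf. [14]), multiwavelets [15], and Smolyak's sparse tensor truncation [16]. Lemma 2 uses a determinant argument of the kind found in elliptical potential bounds [17]. The potential in Lemma 3 is modeled on the $J$-method of interpolation [18]. The idea of exploiting gaps between the scales of two norms appears in Bochi [19]. The filter forgetting argument is classical [20].

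## II. Preliminaries and Problem Formulation

Throughout, $w=w_a\ge1$, $\mathcal A=[0,1]^w$, $b>0$, and

$$L=\log n,\quad \ell=\log L,\quad \Lambda_n=\frac{L\log \ell}{\ell},\quad \alpha=\frac b{2b+w},\quad \kappa=4+\frac{6w}{\min(b,1)}.$$

Note that $L/\ell=o(\Lambda_n)$ and $\Lambda_n=o(L)$.

### A. Hölder Norm and Orthonormal Bases

The norm $\|g\|_{\mathcal H^b}$ is the largest supremum norm of a partial derivative of order at most $\lfloor b\rfloor$, plus the largest $(b-\lfloor b\rfloor)$-Hölder seminorm of a derivative of order $\lfloor b\rfloor$.

For actions, let $(\psi_{jl})$ be the orthonormal dyadic multiwavelet basis of $L^2(\mathcal A)$ made of piecewise polynomials of coordinate degree at most $\lfloor b\rfloor$ [15]. Level $j\ge0$ has at most $C2^{jw}$ functions. The expansion of any $g\in\mathcal H^b$ converges uniformly to $g$, and

$$\sum_l|\psi_{jl}(a)|\le C2^{jw/2},\qquad \Big|\int g\psi_{jl}\Big|\le C\|g\|_{\mathcal H^b}2^{-j(b+w/2)}.\tag{2}$$

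For observations, let $\chi_0,\chi_1,\dots$ be the orthonormal Hermite functions on $\mathbb R$. Given $\sigma>0$ and $k\in\mathbb N_0^d$, put $H_k(y)=\sigma^{-d/2}\prod_i\chi_{k_i}(y_i/\sigma)$ and $|k|=\sum_i k_i$. Then

$$|H_k|\le\sigma^{-d/2},\qquad \int(1+|y|)|H_k(y)|\,dy\le C(1+|k|)^C.\tag{3}$$

The first bound follows from $|\chi_k|\le\pi^{-1/4}$ [21]. The second follows from Cauchy–Schwarz and the three-term recurrence.

### B. RL for Perturbed POMDP

A model $M$ consists of a standard Borel probability space $(\mathcal S,\mu)$, an initial density $\nu$, a transition density $f$, and a measurable sensor $F:\mathcal S\to\mathbb R^d$, where $d\ge2$. It evolves by

$$s_0\sim\nu\,d\mu,\qquad s_t\sim f(\cdot,s_{t-1},a_t)\,d\mu,\qquad y_t=(o_t,r_t)=F(s_t)+\sigma\xi_t,$$

with independent standard Gaussian vectors $\xi_t$. The last coordinate $r_t$ is the perturbed reward. We treat the noiseless reward as part of $s_t$.

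Let $\phi$ be the density of $\sigma\xi_t$. For a history $h=(a_1,y_1,\dots,a_t,y_t)$, set

$$p(h)=\int\nu(s_0)\prod_{i=1}^t f(s_i,s_{i-1},a_i)\,\phi(y_i-F(s_i))\;d\mu^{\otimes(t+1)}.\tag{4}$$

We write $h_i$ for the prefix of length $i$. Policies may be randomized and history-dependent. Under a policy $\pi$, the history has law $p(h)\pi(dh)$, where $\pi(dh)=\prod_i\pi(da_i\mid h_{i-1})\,dy_i$.

A learner takes at most $n$ steps in total and may restart from $\nu$ at any time. It sees only its actions and the $y_t$.

### C. Causal State Representation and Value Error

The causal state $\beta_h$ is the posterior density of $s_t$ given $h$. It predicts the next state and reward exactly as $h$ does, which is the property required in [1]. Since the encoder in [1] is recurrent, we let the causal state depend on the whole history.

Fix $\gamma\in(0,1)$. Let $V^\pi(\beta)=\mathbb E^\pi\sum_{t\ge1}\gamma^{t-1}r_t$ when $s_0\sim\beta\,d\mu$, and let $V^*=\sup_\pi V^\pi(\nu)$. Hats denote the same objects in a learned model $\hat M$. Define

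$$e(h)=\sup_\pi\big|V^\pi(\beta_h)-\hat V^\pi(\hat\beta_h)\big|.$$

This is the value gap of (1), maximized over policies, with $\beta_h$ and $\hat\beta_h$ in the roles of $\mathbf s_{\rm c}$ and $\hat F(\mathbf o)$.

Fix $R>0$. Let $\mathbb H_R$ be the set of histories of any length, including zero, with all $|y_i|\le R$. We control a pointwise and an averaged error together:

$$\operatorname{Err}(M,\hat M)=\sup_{h\in\mathbb H_R}e(h)+\sup_{t\ge0}\,\sup_{\pi'}\mathbb E_M^{\pi'}e(h_t).$$

## III. Algorithm Design

The learner knows the parameters $b,\sigma,B$ of the class $\mathfrak M$ in Assumption 1 below. It does not know $\mathcal S,\mu,\nu,f$ or $F$.

### A. Moments of Perturbed Episodes

Let $\rho=(1+2\sigma^2/B)^{-1/2}$. For an index sequence $\iota=(k_i,j_i,l_i)_{i\le t}$ of length $t=t(\iota)\ge1$, define

$$\Psi_\iota(h)=\prod_{i\le t}H_{k_i}(y_i)\psi_{j_il_i}(a_i),\qquad A_\iota=\prod_{i\le t}\rho^{|k_i|}2^{-j_i(b+w/2)}.$$

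Let $\theta_\iota(M)$ be the mean of $\Psi_\iota(h_t)$ under independent uniform actions. The weight $A_\iota$ bounds this moment up to a factor $C^t$. We keep the finite set

$$\mathcal I=\{\iota:\ t(\iota)\le\lceil L\rceil,\ A_\iota\ge n^{-1/2}\}.$$

### B. Model Fitting and Encoding

Put $\|\theta\|_{\mathcal I}=\max_{\iota\in\mathcal I}\ell^{-3t(\iota)/2}|\theta_\iota|$. The moment vectors of models in $\mathfrak M$ form a bounded subset of $\mathbb R^{\mathcal I}$. We can therefore fix a finite set $\mathfrak M_n\subset\mathfrak M$ whose moment vectors form a $1/n$-net in this norm.

**Algorithm 1 (Causal states by moment matching).**

1. Collect $\lfloor n/\lceil L\rceil\rfloor$ episodes of length $\lceil L\rceil$ with independent uniform actions.
2. For each $\iota\in\mathcal I$, compute the empirical mean $\tilde\theta_\iota$ of $\Psi_\iota$.
3. Choose $\hat M\in\mathfrak M_n$ minimizing $\|\theta(\hat M)-\tilde\theta\|_{\mathcal I}$.
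4. Return the encoder $h\mapsto\hat\beta_h$, the values $\hat V^\pi$, and a $1/n$-optimal policy $\hat\pi$ for $\hat M$.

## IV. Theoretical Guarantee

**Assumption 1.** For some $B\ge2$,

$$B^{-1}\le f\le B,\qquad \nu\le B,\qquad \sup_{s',s}\|f(s',s,\cdot)\|_{\mathcal H^b}\le B,\qquad \int e^{|F|^2/B}d\mu\le B.$$

We write $\mathfrak M$ for the class of these models.

*Remark 1.* Assumption 1 of [1] gives the noiseless next state and reward conditional densities of the form $e^{-C_1|x|^2/2}g$. The factor $g$ is bounded away from zero and is $b$-Hölder jointly in $x$, the current state and the action. We read this as a condition on the noiseless dynamics. Take $s=(\text{state},\text{reward})$, $\mu=\mathcal N(0,C_1^{-1}I)$, and $f$ proportional to the product of the two factors. Our assumption then holds for large $B$, for every bounded $\nu$ and every sensor of at most linear growth. This includes the coordinate masks used in [1].

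Constants $C$ depend only on $(b,w,d,\sigma,B,\gamma,R)$. **All statements below hold for $n$ above a threshold depending only on these parameters.**

We obtain the upper bound in four steps and prove its optimality in a fifth.

*Step 1: Value difference bound for any state pair.* Fix $M,\hat M\in\mathfrak M$. Give the disjoint union $\mathcal S\sqcup\hat{\mathcal S}$ the measure $\bar\mu=\mu+\hat\mu$. Extend $f$ and $F$ componentwise, with no transitions between the components. Let

$$X=L^2(\bar\mu),\qquad Y=L^2\big((1+|F|)^{d+1}\bar\mu\big),\qquad \langle x\rangle=\int x\,d\bar\mu,$$

and let $\|\cdot\|_1$ be the norm of $L^1(\bar\mu)$. Define

$$(P_ax)(s')=\int f(s',s,a)x(s)\,d\bar\mu(s),\qquad D_yv=\phi(y-F)\,v,\qquad T_h=D_{y_t}P_{a_t}\cdots D_{y_1}P_{a_1}.$$

Let $W$ be the probability density proportional to $\sum_k\rho^{(1-2\alpha)|k|}|H_k|$. It is positive, and by (3) it is bounded and has a finite first moment. We measure predictive discrepancy by the seminorm

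$$N(x)=\sup_{t\ge0}\ \sup_{h\text{ of length }t}\frac{|\langle T_hx\rangle|}{\ell^{3t}\prod_{i\le t}W(y_i)},\qquad\text{and put}\quad \|x\|_*=N(x)+\frac{\|x\|_X}{n}.$$

Finally, let

$$\mathcal V^\pi(x)=\sum_{t\ge1}\gamma^{t-1}\int r_t\,\langle T_{h_t}x\rangle\,\pi(dh_t).$$

For densities $\beta,\hat\beta$ on the two components, $\mathcal V^\pi(\beta,-\hat\beta)=V^\pi(\beta)-\hat V^\pi(\hat\beta)$.

**Theorem 1 (Value difference bound from short predictions).** For all $x\in X$,

$$\sup_\pi|\mathcal V^\pi(x)|\le C\min\big\{\|x\|_1,\ \ell^3e^{9\kappa\Lambda_n}\|x\|_*\big\}.$$

*Proof.* See Appendix A. ∎

The seminorm $N$ discounts each step by $\ell^{-3}$, which tends to zero. It nevertheless controls values at the fixed discount $\gamma$ with a loss of only $n^{o(1)}$.

*Step 2: Value difference bound for true and learned causal states.* Put $x^\circ=(\nu,-\hat\nu)$. Then

$$T_hx^\circ=\big(p(h)\beta_h,\,-\hat p(h)\hat\beta_h\big),\qquad \langle T_hx^\circ\rangle=p(h)-\hat p(h).\tag{5}$$

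Thus $N(x^\circ)$ depends only on the observable laws of the two models.

**Theorem 2 (Value difference bound with model error).** For all $M,\hat M\in\mathfrak M$,

$$\operatorname{Err}(M,\hat M)\le C\ell^3e^{18\kappa\Lambda_n}\big(N(x^\circ)+1/n\big).$$

*Proof.* See Appendix B. ∎

This bound is deterministic, so it applies to any method that returns a model in $\mathfrak M$.

*Step 3: Distribution estimation.*

**Theorem 3 (Model error of moment matching).** For every $M\in\mathfrak M$, with probability at least $1-1/n$, the output of Algorithm 1 satisfies $N(x^\circ)\le n^{-\alpha}e^{L/\ell}$.

*Proof.* See Appendix C. ∎

*Step 4: The upper bound.*

**Theorem 4 (Value difference bound with moment matching).** For every $M\in\mathfrak M$, Algorithm 1 satisfies

$$\mathbb E\operatorname{Err}(M,\hat M)\le n^{-\frac b{2b+w_a}}\exp(19\kappa\Lambda_n).$$

The same bound holds for $\mathbb E|\hat V^*-V^*|$ and for $\mathbb E[V^*-V^{\hat\pi}(\nu)]$.

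*Proof.* Theorem 1 gives $\operatorname{Err}\le C$ always. By Theorems 2 and 3,

$$\mathbb E\operatorname{Err}\le C\ell^3e^{18\kappa\Lambda_n+L/\ell}\,n^{-\alpha}.$$

Moreover, $|\hat V^*-V^*|\le e(\varnothing)$ and $V^*-V^{\hat\pi}(\nu)\le2e(\varnothing)+1/n$, where $\varnothing$ is the empty history. All three claims follow because $C\ell^3e^{L/\ell}=e^{o(\Lambda_n)}$. ∎

One may instead take the ground truth in (1) to be the noiseless latent state. An irreducible error is then present, but the statistical term is unchanged.

**Corollary 1.** Let $(s_t,h_t)$ come from a fresh trajectory under any policy. Fix $\pi$, and let $V^\pi(s)$ be its value from the latent state $s$. Put $\epsilon^*=\inf_g\mathbb E|V^\pi(s_t)-g(h_t)|$, the least error attainable with full knowledge of $M$. Then

$$\mathbb E\big|V^\pi(s_t)-\hat V^\pi(\hat\beta_{h_t})\big|\le2\epsilon^*+n^{-\alpha}e^{19\kappa\Lambda_n}.$$

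*Proof.* We have $V^\pi(\beta_{h_t})=\mathbb E[V^\pi(s_t)\mid h_t]$. Jensen's inequality gives $\mathbb E|V^\pi(\beta_{h_t})-g(h_t)|\le\mathbb E|V^\pi(s_t)-g(h_t)|$ for every $g$. Apply the triangle inequality and Theorem 4. ∎

*Step 5: The lower bound.* Let $d=w_s+1$. Define $\mathfrak M_0$ as the class of models with $s=(u,\bar r)\in\mathbb R^{w_s}\times\mathbb R$, $\mu=\mathcal N(0,I)$, $\nu=1$, $F(s)=s$, and

$$f(s',s,a)=f_1(u',u,a)\,f_2(\bar r',u,a).$$

Each $f_i$ is a density in its first argument relative to the standard Gaussian, and $\|f_i-1\|_{\mathcal H^b}\le1/2$ jointly in all arguments. These models satisfy the density assumption of [1], and $\mathfrak M_0\subset\mathfrak M$ for large $B$.

**Theorem 5 (Matching lower bound).** Consider any learner, with adaptive actions and restarts allowed, that returns a number $\hat V^*$ and a policy $\hat\pi$. Each of

$$\sup_{M\in\mathfrak M_0}\mathbb E|\hat V^*-V^*|\qquad\text{and}\qquad\sup_{M\in\mathfrak M_0}\mathbb E[V^*-V^{\hat\pi}(\nu)]$$

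is at least

$$n^{-\frac b{2b+w_a}}\exp\Big(\frac{\Lambda_n}{18(2b+w_a)}\Big).$$

*Proof.* See Appendix D. ∎

Since $\operatorname{Err}\ge|\hat V^*-V^*|$, all three risks in Theorem 4 have minimax order $n^{-\alpha}e^{\Theta(\Lambda_n)}$ on every class between $\mathfrak M_0$ and $\mathfrak M$. The constants in $\Theta$ depend only on $b$ and $w_a$.

**Computational cost and scope:** Algorithm 1 uses polynomially many moments, but we give no efficient method for fitting or planning. The noise level is known and fixed. The threshold on $n$ in our proofs is very large, so the theorems describe asymptotic behavior.

## V. Conclusion

Under Gaussian perturbation, the minimax exponent for the value of a causal state depends only on the action dimension and the smoothness in the action. Hidden memory costs a further factor $e^{\Theta(\Lambda_n)}$, even with adaptive exploration. The constant in this exponent remains open, as does the question of whether a trained diffusion model attains the rate.

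## Appendix

### A. Proof of Theorem 1

We use three lemmas, proved in Appendices E–G. Write the Hermite expansion of the noise density as $\phi(y-v)=\sum_kc_k(v)H_k(y)$.

**Lemma 1 (Basic bounds).** This expansion converges pointwise. For all $a,a',y$, $x\in X$ and $v\in Y$:

- (a) $\int|c_k(F)|\,d\bar\mu\le C\rho^{|k|}$.
- (b) The operator $P_a:X\to Y$ has Hilbert–Schmidt norm at most $C$. Also, $\|P_a-P_{a'}\|_{X\to Y}\le C|a-a'|_\infty^{\min(b,1)}$ and $\|P_ax\|_Y\le C\|x\|_1$.
- (c) $\|D_yv\|_X\le C\|v\|_Y$ and $\int\|D_yv\|_X\,dy\le C\|v\|_Y$.
- (d) $\|D_yP_ax\|_1\le CW(y)\|x\|_1$ and $\int\|D_yP_ax\|_1\,dy\le\|x\|_1$.
- (e) $|\langle x\rangle|\le N(x)\le\|x\|_1\le\sqrt2\|x\|_X$ and $N(D_yP_ax)\le\ell^3W(y)N(x)$.

Iterating (e) over $\log n$ steps would lose more than any power of $n$. The next lemma shows that, at almost every scale, a transition allows us to reduce $N$ at the price of a small remainder.

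Set $\eta=L^{-1/(2\kappa)}$ and $I_k(x)=\eta\|x\|_X+\eta^{-k}N(x)$. Call $k\in\mathbb Z$ *regular* if for every $a\in\mathcal A$ and $x\in X$ there is $x'\in X$ with

$$\|P_a(x-x')\|_Y+\eta^{-k}N(x')\le\eta\,I_k(x).\tag{6}$$

**Lemma 2 (Few irregular scales).** At most $C\sqrt L$ integers are not regular.

Let $\tau$ be the least integer with $\max(\gamma,1-B^{-2})^\tau\le1/n$. Then $\tau\le CL$. Put $E_n=e^{9\kappa\Lambda_n}$.

**Lemma 3 (Propagation).** Fix a constant $K\ge1$, an integer $0\le t\le\tau$, and $x_0\in X$. Let $x_j=U_jP_{a_j}x_{j-1}$ for $1\le j\le t$, where $U_j:Y\to X$ is a random linear operator independent of $(a_j,x_{j-1})$. Suppose that deterministic norms $|\cdot|_0,\dots,|\cdot|_t$ satisfy the following for all $x\in X$, $v\in Y$, and all possible values $a$ of $a_j$:

- (P1) $K^{-1}\|x\|_1\le|x|_j\le K\|x\|_1$, including for $j=0$.
- (P2) $\mathbb E|U_jP_ax|_j\le|x|_{j-1}$.
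- (P3) $\mathbb E\|U_jv\|_X\le K\|v\|_Y$.
- (P4) $\mathbb E N(U_jP_ax)\le K\ell^3N(x)$.

Then $\mathbb EN(x_t)\le E_n\|x_0\|_*$, for $n$ above a threshold that may also depend on $K$.

To prove the theorem, draw $y_1,y_2,\dots$ independently from $W$, and let $\pi$ choose its actions from these observations. Take $U_j=D_{y_j}/W(y_j)$ and $|\cdot|_j=\|\cdot\|_1$. Lemma 1(c)–(e) verifies the hypotheses of Lemma 3. Hence

$$\int N(T_{h_t}x)\,\pi(dh_t)\le E_n\|x\|_*\qquad(t\le\tau).\tag{7}$$

Since $W$ has a finite first moment, Lemma 1(d) and (e) give

$$\int|r|\,|\langle D_yP_aT_hx\rangle|\,dy\le C\min\big\{\|T_hx\|_1,\ \ell^3N(T_hx)\big\},$$

where $r$ is the last coordinate of $y$. Lemma 1(d) also gives $\int\|T_hx\|_1\,\pi(dh)\le\|x\|_1$.

The $t$-th integral in $\mathcal V^\pi(x)$ is therefore at most $C\|x\|_1$ in absolute value. For $t\le\tau$, it is also at most $C\ell^3E_n\|x\|_*$ by (7). The discounted terms with $t>\tau$ sum to at most $C\|x\|_1/n\le C\|x\|_*$. Summing proves both bounds. ∎

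### B. Proof of Theorem 2

By Theorem 1, $e(h)$ is bounded by $C$ and is Lipschitz in $(\beta_h,\hat\beta_h)$ for the $L^1$ norm. In particular, it is measurable. Put $\varepsilon=N(x^\circ)+1/n$, so that $\|x^\circ\|_*\le C\varepsilon$. We may assume $E_n\|x^\circ\|_*\le1/2$, since otherwise the claim follows from $e\le C$.

Let $\lambda(h)=\hat p(h)/p(h)$. By (5),

$$\frac{T_hx^\circ}{p(h)}=\big(\beta_h,-\lambda(h)\hat\beta_h\big),\qquad |1-\lambda(h)|\le\frac{N(T_hx^\circ)}{p(h)}.\tag{8}$$

Apply Theorem 1 to this vector and to $(0,(\lambda(h)-1)\hat\beta_h)$. This yields

$$e(h)\le C\ell^3E_n\,\|T_hx^\circ\|_*/p(h).\tag{9}$$

*Averaged error for $t\le\tau$.* Lemma 1(b)–(d) gives $\int\|T_hx^\circ\|_X\,\pi'(dh)\le C$. Integrating (9) against $p(h)\pi'(dh)$ and using (7), we get $\mathbb E^{\pi'}e(h_t)\le C\ell^3E_n^2\varepsilon$.

*Pointwise error for $t\le\tau$.* We show by induction on the length $t$ of $h\in\mathbb H_R$ that

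$$N(T_hx^\circ)/p(h)\le E_n\|x^\circ\|_*.\tag{10}$$

This is clear for $t=0$. For $t\ge1$, the induction hypothesis and (8) give $\lambda(h_j)\in[1/2,3/2]$ for all $j<t$.

By Markov's inequality, $|F|^2\le B\log(2B)$ on a set of $\mu$-measure at least $1/2$. Since $f\ge1/B$ and $|y_j|\le R$, the predictive densities $q_j=p(h_j)/p(h_{j-1})$ lie in $[1/C,C]$. The same holds in $\hat M$. Thus $\lambda(h_t)\in[1/C,C]$ as well.

Take the deterministic operators $U_j=D_{y_j}/q_j$, and define

$$|x|_j=\big\langle U_tP_{a_t}\cdots U_{j+1}P_{a_{j+1}}|x|\big\rangle=\int|x|\,g_j\,d\bar\mu .$$

Positivity of the operators gives (P2). Lemma 1(c) and (e), with the boundedness of $W$, give (P3) and (P4).

For (P1), note that $g_t=1$. For $j<t$, we have $g_j(s)=\int f(s',s,a_{j+1})G(s')\,d\bar\mu(s')$ for some $G\ge0$. Hence $g_j$ varies by at most a factor $B^2$ on each component. Its averages on the two components are

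$$\int g_j\beta_{h_j}\,d\mu=1,\qquad \int g_j\hat\beta_{h_j}\,d\hat\mu=\frac{\lambda(h_t)}{\lambda(h_j)}\in[1/C,C].$$

So (P1) holds with a constant independent of $t$ and $h$. Lemma 3 now gives (10).

By Lemma 1(b) and (c), $\|T_hx^\circ\|_X/p(h)\le C$. Together with (9) and (10), this gives $e(h)\le C\ell^3E_n^2\varepsilon$.

*Longer histories.* Write $h=(h',h'')$, where $h''$ has length $\tau$. Conditionally on $h''$, the latent states form a Markov chain with kernels proportional to $f(s',s,a_j)G_j(s')\mu(ds')$. Here $G_j$ is the likelihood of the remaining observations. These kernels do not depend on the prior. Each dominates $B^{-2}$ times a probability measure independent of $s$.

Coupling the chains that arise from the priors $\beta_{h'}$ and $\nu$ gives

$$\|\beta_h-\beta_{h''}\|_1\le2(1-B^{-2})^\tau\le2/n.$$

The same holds in $\hat M$, so $e(h)\le e(h'')+C/n$. This settles the pointwise error.

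Changing the prior changes the first transition density by at most a factor $B^2$, so $p(h)/p(h')\le B^2p(h'')$. Conditionally on $h'$, we may therefore apply the averaged bound for length $\tau$ to the continuation of $\pi'$. This settles the averaged error. ∎

### C. Proof of Theorem 3

In (4), expand each factor $f$ in the $\psi_{jl}$ and each factor $\phi$ in the $H_k$. By (2), (3) and Lemma 1(a), the series can be integrated term by term. For every model in $\mathfrak M$ and every history of length $t\ge1$,

$$p(h)=\sum_{t(\iota)=t}\theta_\iota\Psi_\iota(h),\qquad|\theta_\iota|\le C^tA_\iota.\tag{11}$$

*Concentration.* We have $\sum_{t(\iota)=t}A_\iota^2\le C^t$. Hence $|\mathcal I|\le n\sum_{t\le\lceil L\rceil}C^t\le n^C$. For $\iota\in\mathcal I$ of length $t$,

$$|\Psi_\iota|\le C^t2^{w\sum_i j_i/2}\le C^t/A_\iota\le C^t\sqrt n,\qquad \mathbb E\Psi_\iota^2\le\sigma^{-dt}.$$

The second bound uses the independence and uniformity of the actions.

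There are $m\ge n/(4L)$ independent episodes. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all $\iota\in\mathcal I$ satisfy

$$|\tilde\theta_\iota-\theta_\iota(M)|\le C^t\Big(\sqrt{L/m}+\sqrt n\,L/m\Big)\le\ell^{3t/2}L^2/\sqrt n.$$

On this event, the choice of $\hat M$ gives

$$\|\theta(\hat M)-\theta(M)\|_{\mathcal I}\le 2L^2/\sqrt n+1/n\le\epsilon_0:=3L^2/\sqrt n.$$

*Summation.* Let $1\le t\le\lceil L\rceil$ and $\vartheta=2\alpha-1/\ell\in(0,1)$. Indices of length $t$ outside $\mathcal I$ have $A_\iota\le\epsilon_0$. With (11), every index of length $t$ therefore satisfies

$$|\theta_\iota(\hat M)-\theta_\iota(M)|\le\ell^{3t/2}\min(\epsilon_0,A_\iota)\le\ell^{3t/2}\epsilon_0^{\vartheta}A_\iota^{1-\vartheta}.$$

Note that $(1-\vartheta)(b+w/2)=w/2+(b+w/2)/\ell$. By (2) and the definition of $W$,

$$\sum_{j,l}2^{-j(1-\vartheta)(b+w/2)}|\psi_{jl}(a)|\le C\ell,\qquad \sum_k\rho^{(1-\vartheta)|k|}|H_k(y)|\le CW(y).$$

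The resulting bound on the series (11) factorizes over time, so

$$\frac{|p(h)-\hat p(h)|}{\ell^{3t}\prod_iW(y_i)}\le\epsilon_0^\vartheta\,(C\ell^{-1/2})^t\le3L^2n^{-\alpha}e^{L/(2\ell)}\le n^{-\alpha}e^{L/\ell}.$$

For $t>\lceil L\rceil$, Lemma 1(d) bounds the left side by $2(C\ell^{-3})^t\le2/n$. For $t=0$, it vanishes. ∎

### D. Proof of Theorem 5

We hide a reward behind a sequence of $m$ pairs of actions. Each pair superposes $q$ bumps that have equal volume but different shapes. The peak grows by a factor $q$, while the $L^2$ norm grows only by a factor of order $\sqrt q$.

*Parameters.* Set

$$q=\lceil3\log_2L\rceil,\qquad g=2^{-(3q+1)},\qquad v=q\,g^{2b+w}.$$

Let $m$ be the least integer with $v^m\le1/(nL)$. Since $\log(1/v)\sim9(2b+w)\ell$,

$$m\sim\frac{L}{9(2b+w)\ell}.\tag{12}$$

Let $\mathcal J=\{q+1,\dots,2q\}$. For $j\in\mathcal J$, put $j^*=3q+1-j\in\mathcal J$. Fix a smooth $\zeta:\mathbb R^w\to[0,1]$ that equals $1$ for $|a|_\infty\le1/2$ and $0$ for $|a|_\infty\ge1$. Put $\zeta_j(a)=2^{-jb}\zeta(2^ja)$.

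Draw centers $\mathbf c=(c_1,\dots,c_{2m})$ uniformly from $\mathcal A^{2m}$, conditioned on all pairwise sup-norm distances exceeding $2^{-q}$. The conditioning event has probability at least $1-2m^22^{(1-q)w}\ge1/2$. The cubes $Q_i$ of radius $2^{-q-1}$ around the $c_i$ are disjoint, and $\zeta_j(\cdot-c_i)$ is supported in $Q_i$ for $j\in\mathcal J$.

*Models.* Let $\omega_0=1$ and $\omega_k(u)=\sqrt2\sin(kLu_1)$ for $k\ge1$. For $1\le i\le m$ and $j\in\{0\}\cup\mathcal J$, write $\omega_{i,j}=\omega_{(i-1)(2q+1)+j}$. These indices are distinct, and $\omega_{1,0}=1$. For a small constant $\delta>0$, define $M_{\mathbf c}$ by

$$\begin{aligned}
f_1&=1+\delta\sum_{i\le m}\sum_{j\in\mathcal J}\zeta_j(a-c_{2i-1})\,\omega_{i,0}(u)\,\omega_{i,j}(u')+\delta\sum_{i<m}\sum_{j\in\mathcal J}\zeta_{j^*}(a-c_{2i})\,\omega_{i,j}(u)\,\omega_{i+1,0}(u'),\\
f_2&=1+\delta\sum_{j\in\mathcal J}\zeta_{j^*}(a-c_{2m})\,\omega_{m,j}(u)\,\sin\bar r'.
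\end{aligned}$$

The perturbations are odd in $u'$ and $\bar r'$, respectively, so both factors integrate to one. The null model $M_0$ has $f_1=f_2=1$ and optimal value zero.

*Smoothness.* All frequencies are at most $m(2q+1)L\le2^q$. Consider a term at action scale $j$, with the factor $\delta$ removed. A derivative of order $k$ in $a$ and order $k'$ in the other variables is bounded by $C2^{j(k-b)}2^{qk'}$.

If $k+k'\le b$ and $k<b$, these bounds sum over $j>q$ to at most $C$. If $k=b$ is an integer, the derivatives are nonzero only on the disjoint shells $2^{-j-1}<|a-c_i|_\infty<2^{-j}$, so the sum is again at most $C$.

For noninteger $b$, consider the increment of a derivative of order $\lfloor b\rfloor$ between two points at distance $r$. The points meet at most two cubes, so the increment is at most

$$C\sum_j\min\big\{2^{j(\lfloor b\rfloor-b)},\ 2^{j(\lfloor b\rfloor+1-b)}r\big\}\le Cr^{b-\lfloor b\rfloor}.$$

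Thus $\|f_i-1\|_{\mathcal H^b}\le C\delta$. Fix $\delta$ so small that $M_{\mathbf c}\in\mathfrak M_0$ and $3\cdot4^w\delta^4\le1$.

*The perturbation hides the phase.* The factors depend on $u$ and $u'$ only through the phase $\varphi=Lu_1\bmod2\pi$ and its counterpart for $u'$. Suppose $u$ is standard Gaussian and $o=u+\sigma\xi$. Given $o$, the coordinate $u_1$ is Gaussian with variance $\sigma^2/(1+\sigma^2)$. By its Fourier series, the conditional density of $\varphi$ relative to the uniform law differs from one by at most

$$2\sum_{k\ge1}\exp\Big(-\frac{k^2L^2\sigma^2}{2(1+\sigma^2)}\Big)\le n^{-3}.$$

Define an *ideal model* as follows. The initial phase is uniform, the next phase has density $f_1$ relative to the uniform law, and $o$ is independent $\mathcal N(0,(1+\sigma^2)I)$ noise. Rewards are generated as before.

The initial laws and one-step kernels of $(\varphi,o,r)$ in the actual and ideal models are within $n^{-3}$ in total variation. By coupling, the laws of the training data are within $2n^{-2}$. The mean reward is a bounded function of the phase and action, so the values of every policy are within $Cn^{-3}$. It suffices to treat the ideal models.

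*Rewards in the ideal model.* If $a_t\notin Q_{2m}$, then $y_t$ is independent noise. If $a_t\in Q_{2m}$, then $f_1=1$, and the next phase is uniform and independent of $y_t$ and the past. In either case, the posterior density of the phase is updated simply by the kernel $f_1$.

The $\omega_k$ are orthonormal under the uniform phase. In the posterior density, the coefficient of $\omega_{1,0}$ is always one, and all other coefficients start at zero. One step with action $a$ acts as follows:

- For $j\in\mathcal J$, the new coefficient of $\omega_{i,j}$ is $\delta\zeta_j(a-c_{2i-1})$ times the old coefficient of $\omega_{i,0}$.
- The new coefficient of $\omega_{i+1,0}$ is the sum over $j\in\mathcal J$ of $\delta\zeta_{j^*}(a-c_{2i})$ times the old coefficient of $\omega_{i,j}$.

Given the observed past and $a_t$, the noiseless reward therefore has density $1+\Theta_t\sin\bar r$ relative to $\mathcal N(0,1)$, where

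$$\Theta_t=\prod_{i=1}^m\Gamma_i(a_{t-2m+2i-1},a_{t-2m+2i}),\qquad \Gamma_i(a,a')=\delta^2\sum_{j\in\mathcal J}\zeta_j(a-c_{2i-1})\,\zeta_{j^*}(a'-c_{2i}).$$

Here $\Theta_t=0$ during the first $2m-1$ steps of an episode. The conditional mean reward is $e^{-1/2}\Theta_t$, and $0\le\Theta_t\le(\delta^2qg^b)^m\le1/2$.

*Separation.* Playing $c_1,\dots,c_{2m}$ shows that the optimal value is at least

$$\Delta=e^{-1/2}\gamma^{2m-1}(\delta^2qg^b)^m.$$

We have $qg^b=q^{1-\alpha}v^\alpha$ and $v^m\ge v/(nL)$. By (12),

$$\Delta\ge n^{-\alpha}\exp\Big(\Big[\frac{1-\alpha}{9(2b+w)}-o(1)\Big]\Lambda_n\Big).\tag{13}$$

*Indistinguishability.* For fixed $a,a'$ and independent uniform centers,

$$\mathbb E\,\Gamma_i(a,a')^2\le4^w\delta^4g^{2b}\sum_{j,k\in\mathcal J}2^{-w\max(j,k)-w\max(j^*,k^*)}=4^w\delta^4g^{2b+w}\sum_{j,k\in\mathcal J}2^{-w|j-k|}\le v.$$

Different $\Gamma_i$ involve different centers, and conditioning on separation costs a factor of at most two. Hence $\mathbb E_{\mathbf c}\Theta_t^2\le2v^m$ for every fixed action sequence.

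For $|x|\le1/2$, we have $-\log(1+x)\le-x+x^2$. The one-step Kullback–Leibler divergence from the null model is thus at most $\Theta_t^2$, and adding noise to the reward cannot increase it.

Let $\mathbb P_0^t$ and $\mathbb P_{\mathbf c}^t$ be the laws of any adaptive interaction of $t$ steps, including the learner's randomness. Under $\mathbb P_0^t$, the actions do not depend on $\mathbf c$. The chain rule and Pinsker's inequality give

$$\mathbb E_{\mathbf c}\mathrm{KL}(\mathbb P_0^t\,\|\,\mathbb P_{\mathbf c}^t)\le2tv^m,\qquad \mathbb E_{\mathbf c}\mathrm{TV}(\mathbb P_0^t,\mathbb P_{\mathbf c}^t)\le\sqrt{tv^m}.\tag{14}$$

For $t=n$, the last quantity is at most $L^{-1/2}$.

*Value estimation.* If $\mathbb P_0^n(\hat V^*\ge\Delta/2)\ge1/2$, the risk at $M_0$ is at least $\Delta/4$. Otherwise, (14) shows that the risk averaged over $\mathbf c$ is at least $(1/4-o(1))\Delta$.

*Policy learning.* For any fixed policy $\pi$, (14) and Cauchy–Schwarz give

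$$\mathbb E_{\mathbf c}V_{\mathbf c}^\pi\le\sum_{t\ge1}\gamma^{t-1}\big(\sqrt{2v^m}+\sqrt{tv^m}\big)\le Cn^{-1/2}=o(\Delta).$$

These values are nonnegative. If $\hat\pi$ is trained on null data, Markov's inequality shows that $V_{\mathbf c}^{\hat\pi}\le\Delta/2$ with probability $1-o(1)$. By (14), the same holds when it is trained in the model with centers $\mathbf c$. Its average suboptimality is therefore at least $(1/2-o(1))\Delta$.

Returning to the actual models, both worst-case risks are at least $\Delta/5$. Since $1-\alpha>1/2$, (13) completes the proof. ∎

### E. Proof of Lemma 1

(a) The Hermite generating function gives, for all real $u,v$,

$$e^{-(u-v)^2/2}=\pi^{1/4}e^{-v^2/4}\sum_{k\ge0}\frac{(v/\sqrt2)^k}{\sqrt{k!}}\,\chi_k(u).$$

Taking products over coordinates gives pointwise convergence, together with the identity

$$\sum_kc_k(v)^2\rho^{-2|k|}=\|\phi\|_2^2\exp\Big(\frac{(\rho^{-2}-1)|v|^2}{2\sigma^2}\Big)=\|\phi\|_2^2\,e^{|v|^2/B}.$$

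Substitute $v=F(s)$, integrate, and apply Cauchy–Schwarz.

(b) Assumption 1 gives $\int(1+|F|)^{d+1}d\bar\mu\le C$. The kernel $f$ is bounded by $B$ and is uniformly $\min(b,1)$-Hölder in $a$. Also, $|P_ax|\le B\|x\|_1$ pointwise. The three bounds follow.

(c) The first bound holds because $\phi$ is bounded. For the second, Cauchy–Schwarz with the integrable weight $(1+|y|)^{-d-1}$ gives

$$\Big(\int\|D_yv\|_X\,dy\Big)^2\le C\iint(1+|y|)^{d+1}\phi(y-F)^2v^2\,dy\,d\bar\mu\le C\|v\|_Y^2.$$

(d) By (a), $\int\phi(y-F)\,d\bar\mu\le CW(y)$. With $|P_ax|\le B\|x\|_1$, this gives the first bound. The second holds because $\phi$ and $f$ integrate to one.

(e) The term $t=0$ in $N$ gives $|\langle x\rangle|\le N(x)$. By (d), the term of length $t$ is at most $(C\ell^{-3})^t\|x\|_1\le\|x\|_1$. Since $\bar\mu$ has mass two, $\|x\|_1\le\sqrt2\|x\|_X$. The last bound follows by prepending $(a,y)$ to the history in the definition of $N$. ∎

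### F. Proof of Lemma 2

Let $K_0\ge1$ bound the Hilbert–Schmidt norms in Lemma 1(b), and set $m=\lceil27K_0^2\eta^{-4}\rceil$. Partition $\mathcal A$ into at most $C\eta^{-6w/\min(b,1)}$ cubes, on each of which $\|P_a-P_{a'}\|_{X\to Y}\le\eta^2/(3m)$.

Each irregular $k$ has a witness $(a,x)$ with $I_k(x)=1$ for which no $x'$ satisfies (6). Suppose that $k_1<\dots<k_m$ are irregular, have the same parity, and have witnesses $(a_i,x_i)$ with all $a_i$ in one cube. Then

$$\|x_i\|_X\le1/\eta,\qquad N(x_i)\le\eta^{k_i}.$$

Put $P=P_{a_1}$. Define $Z:\mathbb R^m\to Y$ on the standard basis by $Z\mathbf e_i=3Px_i/\eta$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms. The singular values $\varsigma_i$ of $Z$ therefore satisfy

$$\sum_i\varsigma_i\le3K_0\eta^{-2}\sqrt m\le m/\sqrt3.$$

Since $1+\varsigma^2\le e^{\varsigma}$ for $\varsigma\ge0$,

$$\det(I+Z^*Z)\le e^{m/\sqrt3}<2^m.$$

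This is the Gram determinant of the vectors $(Z\mathbf e_i,\mathbf e_i)\in Y\oplus\mathbb R^m$. It equals the product of the squared distances from each vector to the span of the later ones. Some factor is thus less than two. For that index $i$, there is $x'=\sum_{j>i}t_jx_j$ with

$$9\eta^{-2}\|P(x_i-x')\|_Y^2+1+\sum_{j>i}t_j^2<2.$$

Hence $\|P(x_i-x')\|_Y\le\eta/3$ and all $|t_j|\le1$. In particular, $\|x_i-x'\|_X\le m/\eta$, so $\|(P_{a_i}-P)(x_i-x')\|_Y\le\eta/3$. The $k_j$ have the same parity and $\eta\le1/4$, so

$$\eta^{-k_i}N(x')\le\eta^2+\eta^4+\cdots\le\eta/3.$$

Thus $x'$ satisfies (6) for the witness $(a_i,x_i)$, which is a contradiction.

Each cube and parity therefore accounts for fewer than $m$ irregular integers. Their total number is at most $C\eta^{-\kappa}=C\sqrt L$. ∎

### G. Proof of Lemma 3

In this proof, constants may depend on $K$. List the regular integers in increasing order as $(k_i)_{i\in\mathbb Z}$, with $k_0$ the least nonnegative one. By Lemma 2,

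$$i\le k_i\le i+C\sqrt L\qquad(i\ge0).\tag{15}$$

Put $\varrho=\eta\ell^4$, which is at most one for large $n$. Define

$$J_{i,j}(x)=|x|_j+I_{k_i}(x),\qquad \Phi_j(x)=\inf\Big\{\sum_{i\in\mathbb Z}\varrho^iJ_{i,j}(x^{(i)}):\ x=\sum_ix^{(i)}\Big\},$$

where the infimum is over finite decompositions. Each $\Phi_j$ is a continuous seminorm on $X$.

*One step.* Fix $i$, $x$, and a possible value $a$ of $a_j$. Write $J=J_{i,j-1}(x)$. Choose $x'$ by (6) at scale $k_i$, and put $x''=x-x'$. Then

$$\|P_ax''\|_Y\le\eta J,\qquad N(x')\le\eta^{k_i+1}J,\qquad N(x'')\le2\eta^{k_i}J.$$

By (P1) and (P3), both $\mathbb E\|U_jP_ax''\|_X$ and $\mathbb E|U_jP_ax''|_j$ are at most $C\eta J$. Using (P4) and $k_{i-1}\le k_i-1$, we obtain

$$\mathbb E\,J_{i-1,j}(U_jP_ax'')\le C\ell^3\eta J.\tag{16}$$

For $x'=x-x''$, conditions (P1)–(P4) and Lemma 1(b) give

$$\begin{aligned}
\mathbb E|U_jP_ax'|_j&\le|x|_{j-1}+C\eta J,\\
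\eta\,\mathbb E\|U_jP_ax'\|_X&\le K\eta\big(\|P_ax\|_Y+\eta J\big)\le C\eta J,\\
\eta^{-k_i}\,\mathbb EN(U_jP_ax')&\le K\ell^3\eta J.
\end{aligned}$$

Adding these bounds,

$$\mathbb E\,J_{i,j}(U_jP_ax')\le(1+C\ell^3\eta)J.\tag{17}$$

Assign $U_jP_ax'$ to level $i$ and $U_jP_ax''$ to level $i-1$. By (16) and (17),

$$\mathbb E\,\Phi_j(U_jP_ax)\le\big(1+C\ell^3\eta+C\ell^3\eta/\varrho\big)\varrho^iJ\le(1+C/\ell)\,\varrho^iJ_{i,j-1}(x).$$

Apply this to every term of a decomposition and take the infimum. It follows that

$$\mathbb E\,\Phi_j(U_jP_ax)\le(1+C/\ell)\,\Phi_{j-1}(x)$$

for each fixed $a$ and $x$. Since $U_j$ is independent of $(a_j,x_{j-1})$ and $t\le CL$, iteration gives

$$\mathbb E\,\Phi_t(x_t)\le e^{CL/\ell}\,\Phi_0(x_0).\tag{18}$$

*The final potential.* For $i\ge0$, (15) gives $\varrho^iJ_{i,t}\ge\eta^{i-k_i}N\ge N$. For $i<0$, (P1) and Lemma 1(e) give $\varrho^iJ_{i,t}\ge|\cdot|_t\ge N/K$. Hence $N\le K\Phi_t$.

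*The initial potential.* Assign all of $x_0$ to level $i=\lceil2\kappa L/\ell\rceil$. Then $\eta^i\le1/n$ and $\ell^{4i}\le\ell^4e^{8\kappa\Lambda_n}$. By (15),

$$\Phi_0(x_0)\le\ell^{4i}\Big(\frac{C\|x_0\|_X}{n}+\eta^{-C\sqrt L}N(x_0)\Big)\le e^{8\kappa\Lambda_n+C\ell\sqrt L}\,\|x_0\|_*.$$

Both $L/\ell$ and $\ell\sqrt L$ are $o(\Lambda_n)$. Combining the two potential bounds with (18) gives $\mathbb EN(x_t)\le e^{9\kappa\Lambda_n}\|x_0\|_*$. ∎
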